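\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[top=2.5cm,bottom=3cm,left=3cm,right=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\hei}{height}

\title{Graph symmetry, Cayley graphs, and minimum-time consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much symmetry an undirected graph of diameter $D$ needs for exact average consensus to be reachable in $D$ linear iterations. Hendrickx, Jungers, Olshevsky and Vankeerberghen proved that distance-transitivity is enough. We show that vertex-transitivity and arc-transitivity are not, even though the weights may vary freely with the node and with time. Our first result gives, for every $D\geq 2$, an arc-transitive circulant graph of degree four and diameter $D$ that requires at least $D+1$ iterations. Our second result is that the delay on a vertex-transitive graph can be proportional to the diameter: for every $D\geq 2$, we construct Cayley graphs of diameter $D$, on non-abelian groups and of large degree, that require at least $(5D-1)/4$ iterations.
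\end{abstract}

\section{Introduction}

Many distributed estimation and optimization methods call a subroutine in which the agents of a network compute the average of their values. When the network is known in advance, one can design time-varying weights for which a linear iteration returns the exact average after finitely many steps. The least possible number of steps is called the \emph{consensus number} of the graph \cite{HJOV}. It is at least the diameter, and the ``definitive consensus conjecture'' of Georgopoulos \cite{Geo} asserted that the two are equal.

One line of work designs fast protocols. Schemes based on spanning trees appear in \cite{Ko,Geo}, schemes based on the Laplacian spectrum in \cite{Kib}, and schemes with stochastic matrices and positive diagonals in \cite{HSJ}. The fastest explicit protocols tend to live on highly structured networks, such as de Bruijn graphs \cite{DCZ} or hypercubes, hyper-cuboids and exponential graphs \cite{NJYU}. On Cayley graphs of abelian groups, translation-invariant weights are known to limit the rate of convergence \cite{CFSZ}, but such results do not constrain weights that break the symmetry.

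Much less is known about lower bounds for unrestricted weights. Hendrickx, Jungers, Olshevsky and Vankeerberghen \cite{HJOV} refuted the conjecture with a graph on ten nodes that has diameter two and consensus number three. They also proved it for distance-regular graphs, and hence for distance-transitive graphs, and read this as saying that enough symmetry restores the conjecture. Related obstructions arise for sum-networks in network coding \cite{RL,RD,TR}. Those are directed acyclic networks with separate sources and terminals, and they involve neither symmetry nor a diameter constraint. We know of no published vertex-transitive counterexample to the conjecture, and of no published graph whose consensus number exceeds its diameter by more than one.

In this paper, we ask whether the usual, weaker notions of symmetry are sufficient. \emph{If all the nodes of a network look alike, or even all its links, can it reach consensus in a number of steps equal to its diameter, or at least close to it?} There is some reason to hope so. The counterexample of \cite{HJOV} forces information through two particular relay nodes, whereas a vertex-transitive graph has no distinguished nodes.

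After fixing the setting in Section \ref{sec:setting}, we show in Section \ref{sec:circ} that the conjecture fails, at every diameter $D\geq2$, on an arc-transitive circulant graph of degree four. The obstruction is global. A protocol with $D$ steps would factor a determinant in two variables, and we show that one irreducible factor is too large to fit. For $D=2$, the automorphism group has just one more orbit on pairs of nodes than that of a distance-transitive graph.

In Section \ref{sec:cayley}, we show that vertex-transitivity does not make the conjecture true even asymptotically. For every $D\geq 2$, there are Cayley graphs of diameter $D$ whose consensus number is at least $(5D-1)/4$. Their groups are non-abelian and their degrees are large. On these graphs, beating the bound requires a number of registers per agent that is polynomial in the number of nodes. The proof combines a rank argument from circuit complexity \cite{Raz,Gal} with a group that records the order in which its generators are applied.

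\section{Problem setting and previous results}\label{sec:setting}

\subsection{Problem setting}

All graphs are finite, undirected and connected. We write $N$ for the number of nodes of $\G$ and $D(\G)$ for its diameter. Each agent stores one real number, and the vector of states evolves as $\mathbf{x}^{(t)}=A^{(t)}\mathbf{x}^{(t-1)}$.

\begin{defn}
We denote by $\M(\G)$ the set of real $N\times N$ matrices $[a_{ij}]$ with $a_{ij}=0$ whenever $i$ and $j$ are distinct and not adjacent. The \emph{consensus number} $c(\G)$ is the least $T$ for which there are $A^{(1)},\dots,A^{(T)}\in\M(\G)$ with
\begin{equation}\label{eq:cons}
A^{(T)}\cdots A^{(1)}=\1\1^{\top}.
\end{equation}
\end{defn}

The normalization $1/N$ is omitted because it can be absorbed in any factor. The matrices need not be symmetric, nonnegative or invariant under automorphisms. Since the identity matrix is in $\M(\G)$, Equation \eqref{eq:cons} is solvable for every $T\geq c(\G)$.

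A graph is \emph{vertex-transitive} if its automorphisms act transitively on the nodes, and \emph{arc-transitive} if they act transitively on the ordered pairs of adjacent nodes. It is \emph{distance-transitive} if they act transitively on the ordered pairs at distance $d$, for each $d$. Let $\Gamma$ be a group with identity $e$, and let $S=S^{-1}$ be a generating set with $e\notin S$. The \emph{Cayley graph} of $(\Gamma,S)$ joins $\gamma$ to $\gamma s$ for all $\gamma\in\Gamma$ and $s\in S$. It is vertex-transitive, and it is called \emph{circulant} if $\Gamma$ is cyclic.

\subsection{Previous results}

Gathering the sum at one node and sending it back gives $D(\G)\leq c(\G)\leq 2D(\G)$; see \cite{Geo,HJOV}. A second upper bound is spectral \cite[Section 5]{HJOV}. If some symmetric, irreducible, nonnegative $M\in\M(\G)$ has $\1$ as an eigenvector and has $s$ distinct eigenvalues, then $c(\G)\leq s-1$.

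The spectral bound makes the role of symmetry quantitative. Suppose that $\G$ is vertex-transitive and that its automorphism group has $\rho$ orbits on ordered pairs of nodes. All powers of the adjacency matrix are constant on these orbits, so this matrix has at most $\rho$ distinct eigenvalues. Hence
\begin{equation}\label{eq:orbits}
c(\G)\leq \rho-1 .
\end{equation}
Distance-transitive graphs are those with $\rho=D(\G)+1$, and they therefore satisfy the conjecture.

\section{Arc-transitivity does not make the diameter bound tight}\label{sec:circ}

Throughout this section, we fix $D\geq2$ and set
\[
N=2D^2+2D+1,\qquad m=2D+1 .
\]
Let $\mathcal{C}_D$ be the graph on $\Z_N$ in which $i$ is adjacent to $i\pm1$ and $i\pm m$.

\begin{thm}\label{thm:circ}
For every $D\geq 2$, the circulant graph $\mathcal{C}_D$ is arc-transitive, has degree four and diameter $D$, and satisfies $c(\mathcal{C}_D)\geq D+1$.
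\end{thm}

We first show that a protocol with $D$ steps yields a factorization of a certain Laurent polynomial, and then that no such factorization exists. The determinant we use, and the comparison of its factors under multiplication by roots of unity, are familiar from the study of Bloch varieties of periodic operators; see for instance \cite{FLM}.

\subsection{From weights to Laurent polynomials}

Let $B=\{(a,b)\in\Z^2: |a|+|b|\leq D\}$, which has $N$ points, and let $\pi(a,b)=a+mb \bmod N$. The following is the classical perfect Lee code of Golomb and Welch \cite{GW}; we recall the argument.

\begin{prop}\label{prop:tile}
The map $\pi$ is a bijection from $B$ to $\Z_N$. The graph $\mathcal{C}_D$ is arc-transitive and has degree four and diameter $D$.
\end{prop}
\begin{proof}
The kernel of $\pi$ has index $N$ in $\Z^2$. It contains $(D+1,D)$ and $(-D,D+1)$, which are orthogonal and have squared length $N$, so they form a basis of it. These two vectors and their opposites have $\ell_1$-norm $2D+1$. Every other nonzero vector of the kernel has Euclidean length at least $\sqrt{2N}>2D$. Thus $\pi$ is injective on $B$, hence bijective, and the claims on the degree and the diameter follow. Finally $m^2=2N-1$, so multiplication by $m$ is an automorphism that fixes $0$ and permutes its neighbors $1,m,-1,-m$ cyclically.
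\end{proof}

We work in $\mathbb{C}[z^{\pm1},w^{\pm1}]$, a unique factorization domain whose units are the nonzero multiples of monomials. Two elements are \emph{associate} if they differ by a unit factor. For $f\neq0$, with $(a,b)$ ranging over the exponents of the monomials $z^aw^b$ of $f$, we put
\[
\hei(f)=\max(a+b)-\min(a+b),\qquad \wid(f)=\max(a-b)-\min(a-b).
\]
We write $f^+$ for the homogeneous component of $f$ of highest degree. Height and width are additive under products, and $(fg)^+=f^+g^+$. Finally, we let
\[
P(z,w)=\sum_{(a,b)\in B}z^aw^b,\qquad \zeta=e^{2\pi \ii/N}.
\]

\begin{prop}\label{prop:det}
If $c(\mathcal{C}_D)=D$, then $P$ divides a product $f_1\cdots f_D$ of nonzero Laurent polynomials such that, for each $t$,
\begin{enumerate}[(a)]
\item $f_t(\zeta z,\zeta^m w)=f_t(z,w)$;
\item $\wid(f_t)\leq 2N$.
\end{enumerate}
\end{prop}
\begin{proof}
Suppose that \eqref{eq:cons} holds with $T=D$. If $i$ and $j$ are equal or adjacent, there is a unique $(a,b)$ with $|a|+|b|\leq1$ and $\pi(a,b)=i-j$. Multiply the $(i,j)$ entry of $A^{(t)}$ by $z^aw^b$, call the resulting matrix $A^{(t)}(z,w)$, and let $f_t$ be its determinant.

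Every monomial of $f_t$ satisfies $|a|+|b|\leq N$, which gives (b) once we know that $f_t\neq0$. Replacing $(z,w)$ by $(\zeta z,\zeta^mw)$ multiplies the $(i,j)$ entry by $\zeta^{i-j}$. This is a conjugation by a diagonal matrix, which gives (a).

The $(i,j)$ entry of $A^{(D)}(z,w)\cdots A^{(1)}(z,w)$ only contains monomials $z^aw^b$ with $(a,b)\in B$ and $\pi(a,b)=i-j$. By Proposition \ref{prop:tile}, there is exactly one such monomial. Setting $z=w=1$ shows that its coefficient is $1$. The product therefore equals $P(zC,wC^m)$, where $C$ is the cyclic shift matrix. Diagonalizing $C$, we obtain
\[
f_1\cdots f_D=\prod_{k\in\Z_N}P(\zeta^kz,\zeta^{mk}w).
\]
The right-hand side is nonzero and is divisible by $P$.
\end{proof}

\subsection{A factor that is too wide}

Let $\omega=e^{2\pi\ii/(D+1)}$. The highest homogeneous component of $P$ is
\begin{equation}\label{eq:top}
P^+=z^D+z^{D-1}w+\dots+w^D=\prod_{j=1}^{D}(z-\omega^jw).
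\end{equation}
Since $z-\omega w$ is prime, $P$ has an irreducible factor $p$ such that $z-\omega w$ divides $p^+$. We fix such a factor.

\begin{prop}\label{prop:wide}
The factor $p$ satisfies $\wid(p)\geq4$.
\end{prop}
\begin{proof}
The component of degree $D-1$ of $P$ is $z^{D-1}+z^{D-2}w+\dots+w^{D-1}$, which does not vanish at $(\omega,1)$. Hence $z-\omega w$ does not divide $P$. It follows that $p\neq p^+$, that is, $\hei(p)>0$.

We now restrict to the line $w=z$. For $|j|\leq D$, the number of points of $B$ with $a+b=j$ is $D+1$ if $j\equiv D \pmod 2$, and $D$ otherwise. Therefore
\[
P(e^{\ii\theta},e^{\ii\theta})=\frac{(D+1)\sin((D+1)\theta)+D\sin(D\theta)}{\sin\theta}.
\]
At $\theta=(j+\frac12)\pi/(D+1)$, for $j=0,\dots,D$, this has sign $(-1)^j$. It thus has $D$ zeros in $(0,\pi)$ and their opposites in $(-\pi,0)$. So $P(z,z)$ has $2D$ distinct nonzero roots, and they are simple because $z^DP(z,z)$ has degree $2D$.

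Write $P=pq$. The numbers of nonzero roots of $p(z,z)$ and $q(z,z)$ are at most $\hei(p)$ and $\hei(q)$, and these heights add up to $2D$. Both bounds are therefore attained, and $p(z_0,z_0)=0$ for some $z_0\neq0$.

As $P$ is symmetric, $\tilde p(z,w)=p(w,z)$ is also an irreducible factor of $P$, and it also vanishes at $(z_0,z_0)$. If $p$ and $\tilde p$ were not associate, then $p\tilde p$ would divide $P$ and $z_0$ would be a double root of $P(z,z)$. So they are associate, and $p^+$ is divisible by $z-\omega^{-1}w$ as well as by $z-\omega w$. These two factors are distinct because $D\geq2$, and each has width $2$. Hence $\wid(p)\geq\wid(p^+)\geq4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:circ}]
In view of Proposition \ref{prop:tile}, it remains to exclude $c(\mathcal{C}_D)=D$. In that case, $p$ divides one of the polynomials $f_t$ of Proposition \ref{prop:det}. By (a), so do all the irreducible polynomials $p_k(z,w)=p(\zeta^kz,\zeta^{mk}w)$, $k\in\Z_N$.

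We claim that no two of them are associate. It suffices to compare $p_k$ with $p_0=p$. The component $p_k^+$ is divisible by $z-\omega\zeta^{2Dk}w$. If $p_k$ is associate to $p$, this linear form divides $P^+$, so $\zeta^{2Dk}$ is a $(D+1)$-th root of unity by \eqref{eq:top}. Then $N$ divides $2D(D+1)k=(N-1)k$, so $k=0$ in $\Z_N$.

The product of the $N$ polynomials $p_k$ thus divides $f_t$. Proposition \ref{prop:wide} gives $\wid(f_t)\geq 4N$, contradicting (b).
\end{proof}

As an example, $\mathcal{C}_2$ is the graph on $\Z_{13}$ with steps $\pm1$ and $\pm5$. The automorphisms $i\mapsto 5^ji+a$ have four orbits on ordered pairs of nodes, so \eqref{eq:orbits} and Theorem \ref{thm:circ} give $c(\mathcal{C}_2)=3$. Thus $\rho=D(\G)+1$ guarantees the conjecture, while $\rho=D(\G)+2$ already does not.

\section{Cayley graphs on which the delay is proportional to the diameter}\label{sec:cayley}

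The previous argument uses the fact that all walks of length $D$ between two nodes have the same displacement in $\Z^2$. This is lost as soon as one more step is allowed, so larger gaps need a different method.

\begin{thm}\label{thm:cayley}
For every $D\geq2$, there are infinitely many Cayley graphs $\G$ of diameter $D$ with
\[
c(\G)\;\geq\; D+\left\lfloor\frac{D+2}{4}\right\rfloor\;\geq\;\frac{5D-1}{4}.
\]
\end{thm}

We will select a set of sources and a set of sinks, and sort the walks between them into classes. Each class, after entrywise multiplication by a fixed matrix of large rank, will contribute a matrix of rank at most one. There must then be many classes. This is Razborov's rank method \cite{Raz}, in the form that G\'al applied to span programs \cite{Gal}. The difficulty in a Cayley graph is that the same generators can be applied in many orders, and that spare steps can be spent anywhere. Our group is designed to keep the number of classes small nevertheless.

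\subsection{Three ingredients}

The first ingredient is the list non-equality matrix of Mehlhorn and Schmidt \cite{MS}. Fix $k\geq2$, and let
\[
V=(\mathbb{F}_2^k)^k,\qquad W=(\mathbb{F}_2^k\setminus\{0\})^k,\qquad n=|V|=2^{k^2}.
\]
An element of $V$ is a list of $k$ blocks of $k$ bits. For $x,y\in V$, let $Z(x,y)=1$ if $x$ and $y$ differ in every block, and $Z(x,y)=0$ otherwise. A \emph{rectangle} is a set $X\times Y$ with $X,Y\subseteq V$.

\begin{prop}\label{prop:MS}
The restriction of $Z$ to $W\times W$ is an invertible real matrix, and $|W|\geq n/2$. Moreover, $V\times V$ is covered by $h=k2^k+(2k)^k$ rectangles on each of which $Z$ is constant.
\end{prop}
\begin{proof}
The restriction is the $k$-th Kronecker power of the matrix $\1\1^{\top}-I$ of size $2^k-1\geq3$, which is invertible. Also $|W|/n=(1-2^{-k})^k\geq1-k2^{-k}\geq1/2$. The zeros of $Z$ are covered by $k2^k$ rectangles, each specifying one block and its common value in $x$ and $y$. The ones are covered by $(2k)^k$ rectangles, each specifying in every block one position, the bit of $x$ at that position, and the opposite bit for $y$.
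\end{proof}

The second ingredient names these rectangles by elements of a small group. Let $F$ be the smallest field of characteristic two with $|F|\geq3h$, so that $|F|<6h$. Let $R$ be the additive group of the plane $F^2$. Distribute the $|F|+1$ lines through the origin among the $h$ rectangles, giving at least three lines to each. For $r\in R\setminus\{0\}$, let $X_r\times Y_r$ be the rectangle that received the line through $r$.

\begin{prop}\label{prop:labels}
For all $x,y\in V$ and $\delta\in R$, there are nonzero $r,r'\in R$ with $r+r'=\delta$, $x\in X_r$ and $y\in Y_{r'}$.
\end{prop}
\begin{proof}
Take one of the $h$ rectangles that contains $(x,y)$. If $\delta=0$, let $r=r'$ be a nonzero point on one of its lines. Otherwise, two of its lines do not contain $\delta$, and we let $r$ and $r'$ be the components of $\delta$ along them.
\end{proof}

The third ingredient records the order of two steps. In the symmetric group $K$ on three letters, let $H=\{e,(12)\}$ and $L=\{e\}\cup(13)H$. The double coset $H(13)H$ consists of the four elements outside $H$, so $HL=K$. Taking inverses gives $L^{-1}H=K$. In contrast, $LH=H\cup(13)H$ has only four elements. We can therefore fix $\kappa\in K$ such that
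\begin{equation}\label{eq:clock}
HL=L^{-1}H=K,\qquad \kappa\notin LH .
\end{equation}
We write $L_1=L$, $L_{-1}=L^{-1}$ and $L_0=K$, the subscripts being the elements of $\Z_3$.

\subsection{The graph and its diameter}

Let $D\geq 2$ and $\ell=\lfloor D/2\rfloor$. Consider the direct products
\[
Q=R^{\ell}\times\Z_3^{\ell}\times K^{\ell\times\ell}\times\Z_2^{D-2\ell},\qquad \Gamma=V^\ell\times V^\ell\times Q .
\]
The coordinates of an element of $\Gamma$ are denoted by $u_i\in V$, $v_j\in V$, $r_i\in R$, $\theta_j\in\Z_3$ and $g_{ij}\in K$, for $1\leq i,j\leq\ell$. If $D$ is odd, there is one more coordinate $\varepsilon\in\Z_2$.

\begin{defn}
The set $S\subset\Gamma$ consists of the elements of the following $D$ \emph{types}. In each case, all coordinates that are not mentioned are trivial.
\begin{enumerate}
\item Type $\mathsf a_i$, for $1\leq i\leq\ell$: $r_i\neq0$, $u_i\in X_{r_i}$, and $g_{ij}\in H$ for all $j$.
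\item Type $\mathsf b_j$, for $1\leq j\leq\ell$: $r_j\neq0$, $v_j\in Y_{r_j}$, $\theta_j$ is arbitrary, and $g_{ij}\in L_{\theta_j}$ for all $i$.
\item Type $\mathsf c$, only if $D$ is odd: $\varepsilon=1$.
\end{enumerate}
We denote by $\G_{D,k}$ the Cayley graph of $(\Gamma,S)$.
\end{defn}

Each type is closed under inversion, because $V$ and $R$ have exponent two, $H$ is a subgroup and $L_\theta^{-1}=L_{-\theta}$. No type contains the identity.

\begin{prop}\label{prop:diam}
The graph $\G_{D,k}$ is connected and has diameter $D$.
\end{prop}
\begin{proof}
Given $\gamma\in\Gamma$, we write it as a product of one generator of each type, omitting type $\mathsf c$ when it is not needed. The generators come in the following order: first the types $\mathsf b_j$ for which $\theta_j(\gamma)=-1$, then all the types $\mathsf a_i$, then the remaining types $\mathsf b_j$, and finally type $\mathsf c$.

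The generator of type $\mathsf b_j$ is given the coordinate $\theta_j(\gamma)$. The coordinates $u_i,v_i,r_i$ are only affected by types $\mathsf a_i$ and $\mathsf b_i$. Proposition \ref{prop:labels}, applied to $u_i(\gamma)$, $v_i(\gamma)$ and $r_i(\gamma)$, shows that they can be given the required values. The coordinate $g_{ij}$ is only affected by types $\mathsf a_i$ and $\mathsf b_j$. It ranges over $L^{-1}H$, $HL$ or $HK$, according to whether $\theta_j(\gamma)$ is $-1$, $1$ or $0$. All three sets equal $K$, and the choices for different pairs $(i,j)$ are independent. So the diameter is at most $D$.

Conversely, an element for which all the $u_i$, all the $v_j$ and (if present) $\varepsilon$ are nonzero requires a generator of each of the $D$ types.
\end{proof}

\subsection{Counting classes of walks}

Theorem \ref{thm:cayley} will follow from the next inequality, because $|Q|$ is much smaller than $n$.

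\begin{prop}\label{prop:count}
Let $0\leq s<\ell$ and $T=D+s$. If \eqref{eq:cons} has a solution on $\G_{D,k}$, then
\begin{equation}\label{eq:count}
(n/2)^{\ell}\;\leq\;\big((D+1)|Q|\big)^{T}\,n^{2s}.
\end{equation}
\end{prop}
\begin{proof}
Let $q^*\in Q$ be the element with $r_i=0$, $\theta_j=1$ and $g_{ij}=\kappa$ for all $i,j$, and with $\varepsilon=1$ if $D$ is odd. For $x,y\in W^\ell$, we call $(x,0,e)$ the \emph{source} $x$ and $(0,y,q^*)$ the \emph{sink} $y$. In this proof, a \emph{walk} is a sequence $\gamma_0,\dots,\gamma_T$ that leads from a source to a sink and whose \emph{steps} $\gamma_{t-1}^{-1}\gamma_t$ lie in $S\cup\{e\}$. Its \emph{weight} is the product of the $(\gamma_t,\gamma_{t-1})$ entries of the matrices $A^{(t)}$. By \eqref{eq:cons}, the weights of the walks from any source to any sink add up to $1$.

\medskip\noindent\emph{Signatures.}
If a generator has more than one type, we fix one of them once and for all. The step $e$ gets an additional type of its own. The \emph{signature} of a walk lists, for each of its $T$ steps, the type of the step and its component in $Q$. There are at most $((D+1)|Q|)^T$ signatures. We fix one that occurs, and consider the walks having it.

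Since all $x_i$ and $y_j$ are nonzero, each of the $D$ types of generators occurs at least once. Let $2+d_i$ be the total number of steps of types $\mathsf a_i$ and $\mathsf b_i$. Then $d_i\geq0$ and $\sum_id_i\leq s$. We call the index $i$ \emph{tight} if $d_i=0$. There is a tight index because $s<\ell$. Tight indices have two properties.

\begin{enumerate}[(a)]
\item \emph{If $i$ is tight, then $Z(x_i,y_i)$ is the same for all walks with this signature.} Indeed, the only step of type $\mathsf a_i$ must have $u_i=x_i$, and the only step of type $\mathsf b_i$ must have $v_i=y_i$. Their coordinates $r_i$ add up to zero, so they have a common value $r$, which is part of the signature. Hence $(x_i,y_i)\in X_r\times Y_r$, and $Z$ is constant on this rectangle.

\item \emph{If $i$ and $j$ are tight, possibly equal, then the step of type $\mathsf a_i$ precedes the step of type $\mathsf b_j$.} Indeed, the only step of type $\mathsf b_j$ must have $\theta_j=1$, so its coordinate $g_{ij}$ lies in $L$. No steps but these two affect $g_{ij}$. The opposite order would thus give $\kappa\in LH$, contradicting \eqref{eq:clock}.
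\end{enumerate}

Let $\tau$ be the time of the last step of a type $\mathsf a_i$ with $i$ tight, and write $\gamma_\tau=(u,v,q)$. Both $\tau$ and $q$ are determined by the signature. By (b), we have $u_i=v_i=0$ for every tight $i$.

\medskip\noindent\emph{Records.}
We attach to each walk a \emph{record}, which contains the following data for each index $i$ that is not tight.
\begin{enumerate}[(I)]
\item If type $\mathsf b_i$ occurs once, we record $(u_i,y_i)$. Then $v_i$ is $0$ or $y_i$, and the signature tells which.
\item If type $\mathsf b_i$ occurs more than once and type $\mathsf a_i$ occurs once, we record $(x_i,v_i)$. Then $u_i$ is $x_i$ or $0$, and the signature tells which.
\item If both types occur more than once, so that $d_i\geq2$, we record $(u_i,v_i,y_i)$.
\end{enumerate}
In each case there are at most $n^{2d_i}$ possibilities, so there are at most $n^{2s}$ records per signature. A \emph{class} is a nonempty set consisting of all the walks with a given signature and a given record. The number of classes is at most the right-hand side of \eqref{eq:count}.

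\medskip\noindent\emph{Each class contributes rank at most one.}
For a class $\mathcal{W}$, let $M_{\mathcal{W}}(x,y)$ be the total weight of its walks from source $x$ to sink $y$. All walks in $\mathcal W$ are at the same node at time $\tau$, since the signature and the record determine $\gamma_\tau$. If we follow one of them up to time $\tau$ and another one afterwards, the signature and the record are unchanged. Thus $\mathcal W$ consists of all concatenations of a set of beginnings with a set of endings. Weights are multiplicative under concatenation, so $M_{\mathcal{W}}(x,y)$ is a function of $x$ times a function of $y$.

Now let $\widehat Z(x,y)=\prod_{i=1}^{\ell}Z(x_i,y_i)$ for $x,y\in W^\ell$. On the pairs $(x,y)$ joined by a walk of $\mathcal W$, the factor of a tight index is constant by (a). In every other factor, one of $x_i$ and $y_i$ is fixed by the record. On these pairs, $\widehat Z$ therefore also agrees with a function of $x$ times a function of $y$. Hence the entrywise product $\widehat Z\circ M_{\mathcal W}$ has rank at most one.

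Finally, $\sum_{\mathcal W}M_{\mathcal W}$ is the all-ones matrix, so $\widehat Z=\sum_{\mathcal W}\widehat Z\circ M_{\mathcal W}$. The rank of $\widehat Z$ is thus at most the number of classes. By Proposition \ref{prop:MS}, this rank is $|W|^\ell\geq(n/2)^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cayley}]
Fix $D$ and let $k$ grow. We have $|R|<36h^2$ and $h\leq2(2k)^k$, so $\log|Q|=O(k\log k)$, whereas $\log_2n=k^2$. Take $s=\lceil\ell/2\rceil-1$, for which $\ell-2s\geq1$. Inequality \eqref{eq:count} would give $k^2=O(k\log k)$, which is false for large $k$. For all large $k$, we therefore have
\[
c(\G_{D,k})\geq D+\lceil\ell/2\rceil=D+\left\lfloor (D+2)/4\right\rfloor ,
\]
and $\G_{D,k}$ has diameter $D$ by Proposition \ref{prop:diam}.
\end{proof}

The same proof measures how much memory would be needed to go faster. In a linear protocol \emph{with $\mu$ registers}, each agent stores $\mu$ real numbers. At each step, it replaces them by arbitrary linear combinations of its own registers and those of its neighbors. The first register holds the input at the start and the output at the end, and the others start at zero.

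\begin{cor}\label{cor:memory}
Fix $D\geq2$ and an integer $s$ with $0\leq s<\ell/2$, where $\ell=\lfloor D/2\rfloor$. Let $N$ be the number of nodes of $\G_{D,k}$. As $k\to\infty$, every linear protocol with $\mu$ registers that reaches exact average consensus on $\G_{D,k}$ in $D+s$ steps satisfies
\[
\mu\geq N^{1/2-s/\ell-o(1)} .
\]
\end{cor}
\begin{proof}
Repeat the proof of Proposition \ref{prop:count} with walks that also specify a register at each time, starting and ending in the first register. Add the register at time $\tau$ to the record. This multiplies the bound on the number of classes by $\mu$ and changes nothing else. Since $|Q|=n^{o(1)}$, we get $\mu\geq n^{\ell-2s-o(1)}$, and $N=n^{2\ell}|Q|=n^{2\ell+o(1)}$.
\end{proof}

In particular, reaching consensus on these graphs in exactly $D$ steps takes $N^{1/2-o(1)}$ or more registers per agent.

\section{Conclusion}

We have shown that the theorem of \cite{HJOV} on distance-transitive graphs does not extend to the usual weaker notions of symmetry. The definitive consensus conjecture fails at every diameter $D\geq2$ on an arc-transitive circulant of degree four. On Cayley graphs it fails by a constant factor: the upper limit, as $D\to\infty$, of the largest ratio $c(\G)/D$ over vertex-transitive graphs of diameter $D$ lies between $5/4$ and $2$.

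We have not determined this limit. Our two families also have different strengths. The circulants are sparse, abelian and arc-transitive, but we prove a gap of only one step for them. The graphs with a linear gap have large degree, rely on a non-abelian group to order their steps, and are not claimed to be arc-transitive. We leave open whether the gap can be unbounded on arc-transitive graphs, on Cayley graphs of abelian groups, or on vertex-transitive graphs of bounded degree.

\end{document}
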